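\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\Hd}{\mathcal{H}^d}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}

\begin{document}
\title{Gaussian Wiretap Channels with Compact Input Constraints: Optimal Inputs That Do Not Depend on the Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the low amplitude regime of the $n$-dimensional Gaussian wiretap channel with input in a ball, the uniform distribution on the boundary sphere is optimal for a whole range of eavesdroppers. This paper asks which inputs have this property when the ball is replaced by an arbitrary compact set, and whether they must be symmetric. An input that is optimal for one legitimate noise level and infinitely many eavesdropper noise levels is shown to be uniform on a real algebraic subset of a sphere. Every such input has a low amplitude regime on the convex hull of its support, and among convex sets this regime is longest for the ball. In the plane, these inputs are exactly the invariant distributions on compact group orbits. In every dimension, only group orbits can remain optimal when the eavesdropper also suffers arbitrary, randomly oriented interference. For finite constellations, isotropic interference already forces this conclusion. For infinite supports it does not: for $n\ge14$, an explicit input on $18$ circles has no transitive symmetry group, yet at low amplitude it is optimal on the convex hull of its support for all isotropic interference.
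\end{abstract}

\section{Introduction}
Let an input $X\in\bbR^n$ be seen by a legitimate receiver and by an eavesdropper as
\begin{equation}\label{eq:channel}
Y_1=X+N_1,\qquad Y_2=X+N_2,
\end{equation}
where $N_j\sim\mathcal N(0,\sigma_j^2\mathbf I_n)$ is independent of $X$ and $0<\sigma_1<\sigma_2$. If $X$ must lie in a compact set $K$, the secrecy-capacity is
\begin{equation}\label{eq:Cs}
C_s=\max_{P:\,P(K)=1}I_s(P),\qquad I_s(P)=I(X;Y_1)-I(X;Y_2),\quad X\sim P .
\end{equation}
We call a maximizer \emph{optimal on $K$}.

When $K$ is a small ball, the optimal input is uniform on the boundary sphere~\cite{FBD}. In particular, it does not move when $\sigma_2$ moves. This is useful, since $\sigma_2$ is the parameter that the transmitter is least likely to know. For the ball, the explanation is symmetry: rotations act transitively on the sphere, so there are no probabilities to tune. We study the converse question. \emph{Which inputs can stay optimal while the eavesdropper changes, and is symmetry the only possible reason?}

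\subsection{Literature Review}
The secrecy-capacity of a degraded channel is due to Wyner~\cite{Wyner}. Under an average-power constraint, one Gaussian input is optimal for all noise levels, and the secrecy-capacity is the difference of the two capacities~\cite{LH}. Under a scalar amplitude constraint, the optimal input has finite support~\cite{OEU}.

Favano, Barletta, and Dytso~\cite{FBD} identified the largest radius $\bar R_n(\sigma_1^2,\sigma_2^2)$ of a ball on which a single sphere is optimal. This unified the corresponding thresholds for minimax estimation~\cite{Berry} and point-to-point capacity~\cite{DAPS}. The argument in~\cite{FBD} used a sign-change conjecture, which Liu, Xu, and Xu~\cite{LXX} have since proved. The latter work also finds the optimal input just beyond $\bar R_n$, and evaluates a fixed nine-point constellation over a range of eavesdroppers. Both works concern the ball. We know of no earlier attempt to characterize the inputs that are exactly optimal for many eavesdroppers.

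Constellations with a transitive symmetry group are the group codes of Slepian~\cite{Slepian}, or the geometrically uniform codes of Forney~\cite{Forney}. That they need no probabilistic shaping is a standard consequence of concavity. The nearest precedents for our converse results are geometric. Kirchheim and Preiss~\cite{KP} studied measures that give the same mass to all balls of the same radius centered on the support. They showed that a bounded support is then an algebraic subset of a sphere, and described the planar case. Theorems~\ref{thm:structure} and~\ref{thm:plane} reach conclusions of the same form from a different condition, which is nonlinear in the measure. The contrast between Theorems~\ref{thm:interference} and~\ref{thm:circles} has a parallel in~\cite{MR}: equidistant partitions of a sphere into submanifolds need not come from a group, but they do if the pieces are finite.

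\subsection{Contributions and Paper Outline}
Section~\ref{sec:prelim} gives the definitions and Section~\ref{sec:main} states the results. Theorem~\ref{thm:structure} describes the inputs that are optimal for infinitely many values of $\sigma_2$. Theorem~\ref{thm:ball} shows that $\bar R_n$ bounds the low amplitude regime of every convex constraint set. The other three theorems concern symmetry. It is necessary in the plane (Theorem~\ref{thm:plane}). It is necessary for optimality under all interference, and for finite constellations under all isotropic interference (Theorem~\ref{thm:interference}). It is not necessary in general, either for the channel~\eqref{eq:channel} or under isotropic interference (Theorem~\ref{thm:circles}). Sections~\ref{sec:p1}--\ref{sec:p5} contain the proofs, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation}
An \emph{input} is a compactly supported distribution $P$ on $\bbR^n$ other than a point mass. Its support is $\Sigma$, and its \emph{radius} is $R=(\E\|X-\E X\|^2)^{1/2}$. Translations do not affect $I_s$, so we assume $\E X=0$, except in Theorem~\ref{thm:ball}. We write $\mathcal C(R)=\{x:\|x\|=R\}$, and $P_R$ for the uniform distribution on $\mathcal C(R)$. The vector $Z$ is standard Gaussian, $\gamma_j=\sigma_j^{-2}$, $\KL$ is relative entropy, and $\Hd$ is $d$-dimensional Hausdorff measure (counting measure if $d=0$). Logarithms are natural.

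\section{Preliminaries}\label{sec:prelim}
\subsection{Balanced and Homogeneous Inputs}
The information density of $P$ at noise variance $1/\gamma$ is
\begin{align}
i_\gamma(x)&=\KL\big(P_{x+Z/\sqrt\gamma}\,\|\,P_{X+Z/\sqrt\gamma}\big)\notag\\
&=-\E\log\int e^{\sqrt\gamma\langle Z,z-x\rangle-\gamma\|z-x\|^2/2}\,P(\rmd z).\label{eq:i}
\end{align}
The secrecy-density is $\Xi(x;P)=i_{\gamma_1}(x)-i_{\gamma_2}(x)$, and $\int\Xi\,\rmd P=I_s(P)$.

\begin{definition}
An input is \emph{balanced} if $i_\gamma$ is constant on $\Sigma$ for every $\gamma>0$. It is \emph{homogeneous} if the isometries of $\bbR^n$ that preserve it act transitively on $\Sigma$.
\end{definition}

Both properties are invariant under scaling, and homogeneous inputs are balanced.

Suppose that $P$ is any distribution on $\mathcal C(R)$, and let $\Lambda(w)=\log\E e^{\langle w,X\rangle}$. Then~\eqref{eq:i} and the identity $\Delta e^\Lambda=R^2e^\Lambda$ give
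\begin{equation}\label{eq:sphere}
i_\gamma(x)=\frac\gamma2(\|x\|^2+R^2)-\E\Lambda(\gamma x+\sqrt\gamma Z),
\qquad \Delta\Lambda=R^2-\|\nabla\Lambda\|^2 .
\end{equation}

\subsection{Low Amplitude Regime of the Ball}\label{sec:known}
We use two known facts about the channel~\eqref{eq:channel}. First, $I_s$ is strictly concave on the distributions on a ball, so the optimal input on a centered ball is unique and isotropic~\cite[Lemma~1]{LXX}. Second,
\begin{equation}\label{eq:sign}
\operatorname{sign}\big(\Xi(0;P_R)-I_s(P_R)\big)=\operatorname{sign}\big(R-\bar R_n(\sigma_1^2,\sigma_2^2)\big),
\end{equation}
and $P_R$ is optimal on the ball of radius $R$ if and only if $R\le\bar R_n(\sigma_1^2,\sigma_2^2)$; see~\cite{FBD} and~\cite[Theorem~2]{LXX}.

\subsection{Eavesdroppers with Interference}
The transmitter may be uncertain about the shape of the eavesdropper's noise as well as its power. To model this without singling out a direction, replace $Y_2$ by
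\begin{equation}\label{eq:interf}
Y_2=(U,\;UX+N_2+V).
\end{equation}
Here $U$ is a Haar-distributed orthogonal matrix, the \emph{interference} $V$ has finite second moment, and $X,U,N_2,V$ are independent. If $V$ is isotropic, meaning invariant in law under orthogonal maps, then~\eqref{eq:interf} is equivalent to observing $X+N_2+V$. The channel is still degraded, and optimality is again defined by~\eqref{eq:Cs}.

Let $g$ be the density of $N_2+V$ and $f(u,y)=\E\,g(y-uX)$. The secrecy-density becomes $\Xi=i_{\gamma_1}-\eta_V$, where
\begin{equation}\label{eq:eta}
\eta_V(x)=-\E\log f(U,Ux+N_2+V)-h(N_2+V).
\end{equation}
The function $f$ is bounded, and $-\log f(u,y)\le C(1+\|y\|^2)$ by Jensen's inequality. Hence $\eta_V$ is finite and continuous. For $V=0$ it equals $i_{\gamma_2}$.

\section{Main Results}\label{sec:main}
Interference is absent unless it is mentioned.

\subsection{Inputs That Have a Low Amplitude Regime}
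\begin{theorem}\label{thm:structure}
For an input $P$ with support $\Sigma$ and radius $R$, the following are equivalent.
\begin{enumerate}
\item[(a)] There are a compact $K$ and a $\sigma_1$ such that $P$ is optimal on $K$ for infinitely many $\sigma_2>\sigma_1$.
\item[(b)] $P$ is balanced.
\item[(c)] $P$ is optimal on $\conv\Sigma$ whenever $\sigma_2>\sigma_1\ge2R$.
\end{enumerate}
If they hold, then $\Sigma$ is a real algebraic subset of $\mathcal C(R)$, and $P$ is the normalized restriction of $\Hd$ to $\Sigma$, where $d=\dim\Sigma$.
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:p1}.\end{IEEEproof}

Thus an input that uses two energy levels, or two unequal point probabilities, is optimal for only finitely many $\sigma_2$, whatever $K$ and $\sigma_1$ are. The theorem also explains when the difference-of-capacities formula of~\cite{LH} can survive a peak constraint.

\begin{corollary}\label{cor}
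Fix $\sigma_1$.
\begin{enumerate}
\item On a ball of radius larger than $\bar R_n(\sigma_1^2,\sigma_2^2)$, the input that is optimal for $\sigma_2$ is optimal for only finitely many eavesdropper noise levels.
\item Let $K$ have at least two points, and let $C_j=\max_{X\in K}I(X;Y_j)$. If $C_s=C_1-C_2$ for infinitely many $\sigma_2$, then the input achieving $C_1$ is balanced.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
1) The optimal input is isotropic. If it were balanced, it would be uniform on one sphere. This cannot be the boundary sphere, by Section~\ref{sec:known}. It cannot be a smaller sphere, whose small translates would also be optimal.

2) If $P$ achieves $C_1$, then $C_s\ge I_s(P)\ge C_1-C_2$. So $P$ satisfies (a).
\end{IEEEproof}

\subsection{The Ball Has the Longest Regime}
\begin{theorem}\label{thm:ball}
Let $K$ be compact with $0\in K$. If a distribution $P$ supported on $\mathcal C(R)$, $R>0$, is optimal on $K$, then $R\le\bar R_n(\sigma_1^2,\sigma_2^2)$, and equality requires $P=P_R$. In particular, this bound holds for the radius of every balanced input that is optimal on a convex set.
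\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:p2}.\end{IEEEproof}

\begin{rem}
A balanced input is therefore optimal on $\conv\Sigma$ for $R\le\sigma_1/2$, and is not optimal there for $R>\bar R_n$. The second bound is attained by the ball. We do not claim that $1/2$ is sharp. It cannot be raised above about $1.057$, the limit of $\bar R_1/\sigma_1$ as $\sigma_2\downarrow\sigma_1$~\cite{FBD}.
\end{rem}

\subsection{When Symmetry Is Necessary}
\begin{theorem}\label{thm:plane}
For $n\le2$, an input is balanced if and only if it is homogeneous. For $n=2$, these inputs are the uniform distributions on a circle, on the vertices of a regular $m$-gon, and on the vertices of two regular $m$-gons inscribed in the same circle, where $m\ge2$.
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:p3}.\end{IEEEproof}

\begin{theorem}\label{thm:interference}
Fix $n$, $\sigma_1<\sigma_2$, a compact $K$, and an input $P$.
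\begin{enumerate}
\item If $P$ is optimal on $K$ for every interference $V$, then $P$ is homogeneous.
\item If $P$ has finite support and is optimal on $K$ for every isotropic $V$, then $P$ is homogeneous, that is, uniform on a group code.
\item Conversely, a homogeneous input is optimal on $\conv\Sigma$ for every $V$, provided that
\begin{equation}\label{eq:small}
R^2\le\sigma_1^2\left(1-\sigma_1^2/\sigma_2^2\right).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:p4}.\end{IEEEproof}

\begin{rem}
The proof of part 2 uses only impulsive Gaussian noise at the eavesdropper: white noise whose variance is random and takes finitely many values.
\end{rem}

\subsection{A Low Amplitude Regime Without Symmetry}
\begin{theorem}\label{thm:circles}
For every $n\ge14$, there is an input, uniform on $18$ disjoint circles, that is balanced but not homogeneous. When it is scaled to satisfy~\eqref{eq:small}, it is optimal on $\conv\Sigma$ for every isotropic interference.
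\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:p5}.\end{IEEEproof}

The input is an $18$-point constellation in $\bbC^7$ sent with a uniformly random carrier phase. So Theorem~\ref{thm:plane} fails in high dimension, and part 2 of Theorem~\ref{thm:interference} fails already for one-dimensional supports.

\section{Proof of Theorem~\ref{thm:structure}}\label{sec:p1}
\subsection{KKT Conditions}
The following lemma is standard; compare~\cite{OEU,FBD,LXX}. We include the argument because we also need it for~\eqref{eq:interf}.

\begin{lemma}\label{lem:kkt}
With or without interference, a distribution $P$ on $K$ is optimal if and only if $\Xi(\cdot;P)\le I_s(P)$ on $K$. In that case, equality holds on $\Sigma$.
\end{lemma}
\begin{IEEEproof}
For any distribution $Q$ on $K$,
\[
I_s(Q)=\int\Xi(\cdot;P)\,\rmd Q-\KL(Q_{Y_1}\|P_{Y_1})+\KL(Q_{Y_2}\|P_{Y_2}).
\]
Sufficiency follows by data processing. For necessity, take $Q=(1-t)P+t\delta_x$ and recall that $\KL((1-t)\mu+t\nu\|\mu)=o(t)$ whenever $\KL(\nu\|\mu)<\infty$. This gives $I_s(Q)-I_s(P)=t(\Xi(x;P)-I_s(P))+o(t)$. Equality on $\Sigma$ follows from continuity and $\int\Xi\,\rmd P=I_s(P)$.
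\end{IEEEproof}

\subsection{Three Properties of the Information Density}
\begin{lemma}\label{lem:basic}
Let $m_\gamma(x)=\E e^{-\gamma\|x-X\|^2/2}$. For every $x\in\bbR^n$, the function $\gamma\mapsto i_\gamma(x)$ is real analytic on $(0,\infty)$, and
\begin{gather}
i_\gamma(x)=\tfrac\gamma2\|x\|^2+O(\gamma^{3/2})\qquad(\gamma\to0),\label{eq:low}\\
-n-\log m_{\gamma/2}(x)\le i_\gamma(x)\le-\log m_\gamma(x).\label{eq:sandwich}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Put $L(w,\gamma)=\E e^{\langle w,X\rangle-\gamma\|X\|^2/2}$. By~\eqref{eq:i},
\[
i_\gamma(x)=\tfrac\gamma2\|x\|^2-\E\log L(W,\gamma),\qquad W=\gamma x+\sqrt\gamma Z .
\]
Let $\gamma$ be complex, with $\operatorname{Re}\gamma>0$ and $|\operatorname{Im}\gamma|\max_{z\in\Sigma}\|z\|^2<2$. For real $w$,
\[
\tfrac12L(w,\operatorname{Re}\gamma)\le\operatorname{Re}L(w,\gamma)\le|L(w,\gamma)|\le L(w,\operatorname{Re}\gamma).
\]
So $\log L$ is holomorphic in $\gamma$ and is $O(1+\|w\|)$, locally uniformly in $\gamma$. The density of $W$ also extends holomorphically, with locally uniform Gaussian decay in $w$. Integration over $w$ proves analyticity.

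Since $\E X=0$, Taylor expansion in $t=\sqrt\gamma\le1$ gives
\[
\log L(W,\gamma)=\tfrac{t^2}2\big(\E_X\langle Z,X\rangle^2-\E\|X\|^2\big)+O\big(t^3(1+\|Z\|)^3\big).
\]
The first term has mean zero, which proves~\eqref{eq:low}.

The logarithm in~\eqref{eq:i} is convex in $Z$, so Jensen's inequality gives the upper bound in~\eqref{eq:sandwich}. The lower bound follows from the second of the inequalities
\begin{equation}\label{eq:elem}
-\tfrac12\|Z\|^2-\|v\|^2\le\langle Z,v\rangle-\tfrac12\|v\|^2\le\|Z\|^2-\tfrac14\|v\|^2,
\end{equation}
applied with $v=\sqrt\gamma(z-x)$.
\end{IEEEproof}

\subsection{The Equivalences}
\emph{(a) implies (b).} Fix $x_0\in\Sigma$ and let $D_x(\gamma)=i_\gamma(x)-i_\gamma(x_0)$. For $x\in\Sigma$, Lemma~\ref{lem:kkt} shows that $D_x$ takes the value $D_x(\gamma_1)$ at infinitely many points of $(0,\gamma_1)$. Either these accumulate at $0$, or $D_x$ is constant by analyticity. In both cases, the value is taken along a sequence $\gamma\to0$. By~\eqref{eq:low}, this value is $0$ and $\|x\|=\|x_0\|$. Hence $\Sigma\subseteq\mathcal C(R)$.

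For any $x\in\mathcal C(R)$, a Gaussian change of measure in~\eqref{eq:sphere} gives
\begin{align}
D_x(\gamma)&=-e^{-\gamma R^2/2}\,\E\Psi_x(\sqrt\gamma\|Z\|),\label{eq:Psi}\\
\Psi_x(r)&=\E\Big[\Lambda(r\Theta)\big(e^{r\langle\Theta,x\rangle}-e^{r\langle\Theta,x_0\rangle}\big)\Big],\qquad\Theta\sim P_1.\notag
\end{align}
The function $\Psi_x$ is real analytic on $\bbR$ and is bounded by $2R|r|e^{R|r|}$ in absolute value. Its Taylor coefficients $q_m(x)$ at $r=0$ are polynomials in $x$. If $q_m(x)$ is the first nonzero one, dominated convergence gives
\[
D_x(\gamma)\sim-q_m(x)\,\gamma^{m/2}\,\E\|Z\|^m\qquad(\gamma\to0).
\]
For $x\in\Sigma$, this contradicts the vanishing of $D_x$ along a sequence. So all $q_m(x)$ vanish, $\Psi_x\equiv0$, and $D_x\equiv0$.

\emph{(b) implies (c).} By~\eqref{eq:low}, $\Sigma\subseteq\mathcal C(R)$, so~\eqref{eq:sphere} applies. Fix a unit vector $\xi$ and $\|x\|\le R$. Then
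\begin{equation}\label{eq:hess}
\partial_\xi^2i_\gamma(x)=\gamma-\gamma^2v(\gamma),\qquad v(\gamma)=\E\,\partial_\xi^2\Lambda(\gamma x+\sqrt\gamma Z).
\end{equation}
The derivatives of $\Lambda$ are cumulants of exponential tilts of $P$. Therefore $\|\nabla\Lambda\|\le R$, $0\le\partial_\xi^2\Lambda\le R^2$, and $\|\nabla\partial_\xi^2\Lambda\|\le2R^3$. By the heat equation and the second identity in~\eqref{eq:sphere},
\begin{align*}
v'(\gamma)&=\E\big[\langle x,\nabla\partial_\xi^2\Lambda\rangle+\tfrac12\partial_\xi^2\Delta\Lambda\big]\\
&=\E\big[\langle x-\nabla\Lambda,\nabla\partial_\xi^2\Lambda\rangle-\|\nabla\partial_\xi\Lambda\|^2\big]\le4R^4 .
\end{align*}
It follows that $\partial_\gamma\partial_\xi^2i_\gamma(x)\ge1-2\gamma R^2-4\gamma^2R^4>0$ when $\gamma R^2\le1/4$. For $\sigma_1\ge2R$, integration over $[\gamma_2,\gamma_1]$ shows that $\Xi$ is convex on the ball of radius $R$. It equals $I_s(P)$ on $\Sigma$, so it is at most $I_s(P)$ on $\conv\Sigma$. Lemma~\ref{lem:kkt} gives (c).

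That (c) implies (a) is immediate.

\subsection{The Support Is Algebraic}
Assume (a)--(c). The value of $i_\gamma$ on $\Sigma$ is
\[
I(\gamma)=I(X;X+Z/\sqrt\gamma)\le\tfrac n2\log(1+\gamma R^2).
\]
We have seen that $\Sigma$ is contained in the algebraic set
\[
\{x\in\mathcal C(R):q_m(x)=0\text{ for all }m\}.
\]
At a point $x$ of this set, $i_\gamma(x)=I(\gamma)$ for all $\gamma$, by~\eqref{eq:Psi}. On the other hand,~\eqref{eq:sandwich} gives $i_\gamma(x)\ge\gamma\operatorname{dist}(x,\Sigma)^2/4-n$. Letting $\gamma\to\infty$ shows that $x\in\Sigma$. So the two sets coincide.

\subsection{The Distribution Is Uniform}
By stratification~\cite[Ch.~9]{BCR}, $\Sigma$ has a nonempty relatively open subset $\Sigma_0$ that is a smooth $d$-dimensional submanifold, with $\Hd(\Sigma\setminus\Sigma_0)=0$. For continuous $\chi\ge0$ with compact support in $\Sigma_0$, Fubini's theorem and bounded convergence give
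\begin{equation}\label{eq:approx}
\lim_{\gamma\to\infty}\Big(\frac\gamma{2\pi}\Big)^{d/2}\int_{\Sigma_0}\chi\,m_\gamma\,\rmd\Hd=\int\chi\,\rmd P .
\end{equation}
The limit is positive unless $\chi=0$. By~\eqref{eq:sandwich},
\[
m_\gamma(x)\le e^{-I(\gamma)}\le e^nm_{\gamma/2}(x),\qquad x\in\Sigma .
\]
Integrating against one nonzero $\chi$ shows that $\gamma^{d/2}e^{-I(\gamma)}$ stays between two positive constants for $\gamma\ge1$. Using the same inequalities again, we get constants $0<c<C$ with
\begin{equation}\label{eq:reg}
c\le\gamma^{d/2}m_\gamma(x)\le C,\qquad x\in\Sigma,\ \gamma\ge1 .
\end{equation}
In particular, balls of radius $r$ have $P$-mass $O(r^d)$, uniformly in the center, so $P(\Sigma\setminus\Sigma_0)=0$. By~\eqref{eq:approx} and~\eqref{eq:reg}, $P$ has a density $\rho$ with respect to $\Hd$ on $\Sigma_0$, bounded above and away from zero.

Let $x\in\Sigma_0$ be a Lebesgue point of $\rho$, with tangent space $T$. The substitution $v=\sqrt\gamma(z-x)$ shows that $\gamma^{d/2}$ times the integral in~\eqref{eq:i} tends to
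\[
\rho(x)\int_Te^{\langle Z,v\rangle-\|v\|^2/2}\,\rmd v=\rho(x)(2\pi)^{d/2}e^{\|Z_T\|^2/2},
\]
where $Z_T$ is the projection of $Z$ on $T$. By~\eqref{eq:elem} and~\eqref{eq:reg}, the logarithm of the rescaled integral is $O(1+\|Z\|^2)$, uniformly in $\gamma\ge2$. Dominated convergence yields
\[
\lim_{\gamma\to\infty}\Big(I(\gamma)-\frac d2\log\frac\gamma{2\pi e}\Big)=-\log\rho(x).
\]
The left side does not depend on $x$, so $\rho$ is constant almost everywhere. This proves Theorem~\ref{thm:structure}.

\section{Proof of Theorem~\ref{thm:ball}}\label{sec:p2}
We show that, among all distributions on $\mathcal C(R)$, the uniform one has the smallest secrecy-density at the origin. Let $\lambda(r)$ be the average of $\Lambda$ over $\mathcal C(r)$, and let $\lambda_0$ be the same function for $P_R$. Both have zero derivative at $r=0$. The average of $\|\nabla\Lambda\|^2$ over $\mathcal C(r)$ is at least $\lambda'(r)^2$, with equality if $\Lambda$ is radial. Averaging the second identity in~\eqref{eq:sphere} therefore gives
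\[
\lambda''+\frac{n-1}r\lambda'\le R^2-(\lambda')^2,\qquad
\lambda_0''+\frac{n-1}r\lambda_0'=R^2-(\lambda_0')^2 .
\]
Subtracting, we obtain
\[
\frac{\rmd}{\rmd r}\Big[r^{n-1}e^{\lambda+\lambda_0}(\lambda_0'-\lambda')\Big]\ge0 .
\]
The bracket vanishes at $0$, so $\lambda_0-\lambda$ is nondecreasing. By the first identity in~\eqref{eq:sphere},
\[
\Xi(0;P)-\Xi(0;P_R)=\E\big[(\lambda_0-\lambda)(\sqrt{\gamma_1}\|Z\|)-(\lambda_0-\lambda)(\sqrt{\gamma_2}\|Z\|)\big]\ge0 .
\]
Strict concavity and orthogonal invariance make $P_R$ the unique maximizer of $I_s$ among distributions on $\mathcal C(R)$. Since $0\in K$, Lemma~\ref{lem:kkt} now gives
\[
\Xi(0;P_R)\le\Xi(0;P)\le I_s(P)\le I_s(P_R),
\]
and the last inequality is strict unless $P=P_R$. The claim follows from~\eqref{eq:sign}. Finally, a balanced input lies on a sphere centered at its mean, and the mean belongs to $K$ if $K$ is convex.

\section{Proof of Theorem~\ref{thm:plane}}\label{sec:p3}
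The listed inputs are homogeneous, under the rotation group or a dihedral group. Conversely, let $P$ be balanced. By Theorem~\ref{thm:structure}, $P=P_R$ if $n=1$. The same holds if $n=2$ and $\Sigma$ is infinite, since a proper algebraic subset of a circle is finite. Two points with mean zero are antipodal. It remains to treat $N\ge3$ equiprobable points on a circle. As their mean is zero, each angular gap between consecutive points is less than $\pi$.

For $x\in\Sigma$, let $z_1,z_2$ be its two neighbors in cyclic order, at distances $\delta_1(x)\le\delta_2(x)$. Put $\ell_z=e^{\sqrt\gamma\langle Z,z-x\rangle-\gamma\|z-x\|^2/2}$. The function
\[
F(\gamma)=\log N-i_\gamma(x)=\E\log\Big(1+\sum_{z\ne x}\ell_z\Big)
\]
does not depend on $x$. We read $\delta_1$ and $\delta_2$ from its decay as $\gamma\to\infty$, using two estimates. First,
\begin{equation}\label{eq:up}
\E\log(1+\ell_z)\le\E\sqrt{\ell_z}=e^{-\gamma\|z-x\|^2/8}.
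\end{equation}
Second, the points of $\Sigma$ nearest to $(x+z_j)/2$ are exactly $x$ and $z_j$. So there are open discs, arbitrarily close to this midpoint, on which $z_j$ is the nearest point. Requiring $x+Z/\sqrt\gamma$ to fall in such a disc gives
\begin{equation}\label{eq:lo}
\mathbb P\big(\ell_{z_j}\ge\ell_z\text{ for all }z\in\Sigma\big)\ge e^{-\gamma\delta_j(x)^2/8+o(\gamma)},\qquad j=1,2 .
\end{equation}

Since $\ell_x=1$, these estimates show that $F(\gamma)=e^{-\gamma\delta_1(x)^2/8+o(\gamma)}$. Hence $\delta_1$ is constant on $\Sigma$. Consequently
\[
F_2(\gamma)=F(\gamma)-\E\log(1+\ell_{z_1})=\E\log\Big(1+\frac{\sum_{z\ne x,z_1}\ell_z}{1+\ell_{z_1}}\Big)
\]
does not depend on $x$ either. Let $b=\min_\Sigma\delta_2$. On the event in~\eqref{eq:lo} with $j=2$, the fraction is at least $1/2$. Applying this at a minimizer of $\delta_2$ gives $F_2(\gamma)\ge e^{-\gamma b^2/8+o(\gamma)}$. By~\eqref{eq:up}, every $x\in\Sigma$ must then have a point $z\in\Sigma\setminus\{x,z_1\}$ with $\|z-x\|\le b$.

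A shortest arc from $x$ to $z$ cannot pass through $z_1$. If it did, it would contain both gaps adjacent to $z_1$, and we would have $\|z-x\|>\delta_2(z_1)\ge b$. So it contains $z_2$, and $\delta_2(x)\le b$. Thus $\delta_2$ is constant too. The gaps are therefore all equal, or they alternate between two values. These are the two finite cases in the theorem.

\section{Proof of Theorem~\ref{thm:interference}}\label{sec:p4}
\subsection{Sufficiency}
\begin{lemma}\label{lem:suff}
If $P$ is balanced, $\eta_V$ is constant on $\Sigma$, and~\eqref{eq:small} holds, then $P$ is optimal on $\conv\Sigma$ for the interference $V$.
\end{lemma}
\begin{IEEEproof}
The density $f(u,\cdot)$ is a mixture of Gaussians of variance $\sigma_2^2$, so $\log f(u,y)+\gamma_2\|y\|^2/2$ is convex in $y$. By~\eqref{eq:eta}, $\gamma_2\|x\|^2/2-\eta_V(x)$ is convex. By~\eqref{eq:hess} and~\eqref{eq:small}, $\partial_\xi^2i_{\gamma_1}\ge\gamma_1-\gamma_1^2R^2\ge\gamma_2$. Thus $\Xi$ is convex and is constant on $\Sigma$, and Lemma~\ref{lem:kkt} applies.
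\end{IEEEproof}

For a homogeneous input, $\eta_V$ is constant on $\Sigma$ by the invariance of Haar measure. This proves part 3.

\subsection{From Information to Random Configurations}
Let $X_0,X_1,\dots$ be independent with distribution $P$. For $k\ge1$ and $x\in\Sigma$, let $\mu_x$ be the law of $(x,X_1,\dots,X_k)$ after a uniformly random permutation of its entries. Let $\nu_x$ be the law of the distance matrix $M=(\|x_j-x_l\|^2)_{j,l=0}^k$ when $(x_0,\dots,x_k)\sim\mu_x$.

\begin{lemma}\label{lem:dist}
Under the hypothesis of part 1 or part 2, $P$ is balanced, and for every $k$ the law $\nu_x$ does not depend on $x\in\Sigma$.
\end{lemma}
\begin{IEEEproof}
Taking $V$ white Gaussian and using Theorem~\ref{thm:structure} shows that $P$ is balanced. By Lemma~\ref{lem:kkt}, $\eta_V$ is then constant on $\Sigma$ for every allowed $V$.

Let $\mathcal G$ be the set of finite positive combinations of the functions
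\[
g_{a,b}(y)=e^{-a\|y-b\|^2/2},\qquad0<a\le\gamma_2,
\]
where $b$ is arbitrary in part 1 and $b=0$ in part 2. Each $g\in\mathcal G$ is proportional to the density of $N_2+V$ for an allowed $V$. Fix $x,x'\in\Sigma$ and set
\[
f_g(u,y)=\E\,g(y-uX),\qquad d_g(u,y)=g(y-ux)-g(y-ux').
\]
Let $\iint$ denote integration over $y$ and over Haar measure in $u$. Since $\iint d_g=0$, the normalization of $g$ plays no role, and $\eta_V(x)=\eta_V(x')$ reads
\begin{equation}\label{eq:dlog}
\iint d_g\log f_g=0,\qquad g\in\mathcal G .
\end{equation}

We first remove the logarithm. Fix $\psi\in\mathcal G$ and $t>0$, and write $d_\epsilon,f_\epsilon$ for the functions attached to $g_{\epsilon,0}$. Subtracting~\eqref{eq:dlog} for $g_{\epsilon,0}$ from~\eqref{eq:dlog} for $g_{\epsilon,0}+t\psi$ gives
\[
\iint d_\epsilon\log\Big(1+\frac{tf_\psi}{f_\epsilon}\Big)+t\iint d_\psi\log(f_\epsilon+tf_\psi)=0 .
\]
As $\epsilon\downarrow0$, we have $d_\epsilon\to0$, $|d_\epsilon|\le1$, and $f_\epsilon\uparrow1$. Take $\epsilon_0$ smaller than every $a$ occurring in $\psi$. For $\epsilon\le\epsilon_0$, the first integrand is dominated by $tf_\psi/f_{\epsilon_0}$, which has Gaussian decay. The second is dominated by $C|d_\psi|(1+\|y\|^2)$. Hence $\iint d_\psi\log(1+tf_\psi)=0$. Since $f_\psi$ is bounded, expansion at $t=0$ gives
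\[
\iint d_\psi f_\psi^k=0,\qquad k\ge1 .
\]

Now take $\psi=\sum_{j=0}^kt_jg_{a_j,b_j}$ and extract the coefficient of $t_0\cdots t_k$. We find that the integral against $\mu_x$ of
\begin{equation}\label{eq:gauss}
\E_U\int\prod_{j=0}^kg_{a_j,b_j}(y-Ux_j)\,\rmd y
=\Big(\frac{2\pi}A\Big)^{n/2}\E_U\exp\Big(-\frac1{2A}\sum_{j<l}a_ja_l\|c_j-c_l\|^2\Big)
\end{equation}
does not depend on $x$. Here $A=\sum_ja_j$ and $c_j=b_j+Ux_j$.

In part 2, $\|c_j-c_l\|^2=M_{jl}$, and only finitely many matrices $M$ occur. Choose $(a_j)$ so that the numbers $\sum_{j<l}a_ja_lM_{jl}$ are distinct for distinct $M$. Replacing $(a_j)$ by $(sa_j)$, $0<s\le1$, multiplies the exponent by $s$. Exponentials in $s$ with distinct rates are linearly independent, so $\nu_x=\nu_{x'}$.

In part 1, take $a_j=a$ and $b_j=-w_j/a$, where $\sum_jw_j=0$. Let $\bar x$ be the average of $x_0,\dots,x_k$. Up to a factor independent of the $x_j$, the right side of~\eqref{eq:gauss} equals
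\[
\E_U\exp\Big(\sum_j\langle w_j,U(x_j-\bar x)\rangle-\frac a2\sum_j\|x_j-\bar x\|^2\Big).
\]
Letting $a\to0$ shows that the moment generating function of $(U(x_j-\bar x))_{j=0}^k$ is the same under $\mu_x$ and $\mu_{x'}$. This tuple determines $M$, so again $\nu_x=\nu_{x'}$.
\end{IEEEproof}

\subsection{From Random Configurations to a Group}
Recovering a space from its random distance matrices is an idea of Gromov~\cite{Gromov}. Here the random permutation hides which point is $x$. We overcome this by using the algebraicity of $\Sigma$.

Let $G$ be the group of isometries of $\bbR^n$ that preserve $\Sigma$. It is compact, and it preserves $P$ by Theorem~\ref{thm:structure}. By the same theorem, $\Sigma$ is the zero set of a real polynomial $q$, say of degree $m$. Let $k$ be the dimension of the space of restrictions to $\Sigma$ of polynomials of degree at most $m$. Call a tuple of points of $\Sigma$ \emph{full} if every such polynomial that vanishes on the tuple vanishes on $\Sigma$. Fullness is an open condition, and full $k$-tuples exist.

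Suppose that two tuples in $\Sigma^{k+1}$ have the same distance matrix and that the first is full. Some isometry $\tau$ of $\bbR^n$ maps the first to the second. Then $q\circ\tau$ vanishes on the first tuple, hence on $\Sigma$, so $\tau\Sigma\subseteq\Sigma$. An isometry of a compact metric space into itself is onto. Thus $\tau\in G$, and the second tuple is full as well.

Let $\varphi$ be a continuous $G$-invariant function on $\Sigma$ with $\E\varphi(X)=0$. By the last paragraph, the symmetric function
\[
S(x_0,\dots,x_k)=\mathbf 1\{(x_0,\dots,x_k)\text{ is full}\}\sum_{j=0}^k\varphi(x_j)
\]
depends only on the distance matrix. Lemma~\ref{lem:dist} shows that $\E S(x,X_1,\dots,X_k)$ does not depend on $x\in\Sigma$. Writing $S=S(X_0,\dots,X_k)$, we get $\E[S\varphi(X_0)]=0$. By symmetry,
\[
\E S^2=\sum_{j=0}^k\E[S\varphi(X_j)]=0 .
\]
By continuity and openness, $\sum_j\varphi(x_j)=0$ on every full tuple in $\Sigma^{k+1}$. Fixing a full $(x_1,\dots,x_k)$ and varying $x_0$ shows that $\varphi$ is constant.

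Apply this to the distance from a fixed $G$-orbit in $\Sigma$, minus its mean. That distance is constant on $\Sigma$, hence zero. So $\Sigma$ is a single orbit, which proves parts 1 and 2.

\section{Proof of Theorem~\ref{thm:circles}}\label{sec:p5}
\subsection{Construction}
We start from a homogeneous input made of three blocks, and replace one block by its mirror image. On Gram matrices, this is a partial transposition across a rank-one block, an operation known from the study of matrices with equal principal minors~\cite{Loewy}.

Let $E=\{z\in\bbC^3:z_1+z_2+z_3=0\}$. Identify $\bbR^{14}$ with $\bbC\oplus E\oplus E\oplus E$, with Hermitian product $(y,v)=\sum_jy_j\bar v_j$. Let $\mathcal B\subset E$ consist of the six coordinate permutations of $(1,\,2\rmi,\,-1-2\rmi)$, and define
\begin{align*}
\mathcal V_0&=\{(2,b,0,0),\ (2,0,b,0),\ (2,0,0,b):\ b\in\mathcal B\},\\
\mathcal V&=\{(2,b,0,0),\ (2,0,b,0),\ (2,0,0,\bar b):\ b\in\mathcal B\}.
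\end{align*}
All these vectors have squared norm $14$. Let $v\mapsto v'$ be the evident bijection from $\mathcal V_0$ to $\mathcal V$. Let $Q$ and $P$ be the laws of $e^{\rmi\theta}v$, where $\theta$ is a uniform phase and $v$ is independent and uniform on $\mathcal V_0$ and $\mathcal V$, respectively. The input $Q$ is homogeneous under phase rotations, coordinate permutations, and block permutations. For $n>14$, append zero coordinates; the maps below act on them trivially.

\subsection{Isotropic Noise Does Not Detect the Mirror Image}
For $y=(y_0,y_1,y_2,y_3)\in\bbC\oplus E^3$ with $y_0\ne0$, put $\omega=y_0/|y_0|$ and
\[
T(y)=(y_0,\,y_1,\,y_2,\,\omega^2\bar y_3).
\]
This map is nonlinear. For fixed $y_0$, however, it is orthogonal in the remaining variables, so it preserves the norm and Lebesgue measure. For $v$ in the first two blocks, $(Ty,v')=(y,v)$. For $v$ in the third, $(Ty,v')=\omega^2\overline{(y,v)}$, because $\omega^2\bar y_0=y_0$. In all cases, $|(Ty,v')|=|(y,v)|$.

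Let $g$ be the density of white Gaussian noise, of any variance, plus isotropic interference. The phase average $g_v(y)=\E\,g(y-e^{\rmi\theta}v)$ is a function of $\|y\|$ and $|(y,v)|$, the same for all $v$. Hence $g_{v'}\circ T=g_v$, and the output densities $f_P=P*g$ and $f_Q=Q*g$ satisfy $f_P\circ T=f_Q$. Since $f_P$ is invariant under phase rotations, every $x$ on the circle through $v'$ satisfies
\[
\int g(y-x)\log f_P(y)\,\rmd y=\int g_{v'}\log f_P\,\rmd y=\int g_v\log f_Q\,\rmd y .
\]
The last integral does not depend on $v$, because $Q$ is homogeneous. So $P$ is balanced, and $\eta_V$ is constant on $\Sigma$ for every isotropic $V$. The same holds after scaling $P$, and Lemma~\ref{lem:suff} gives the claimed optimality.

\subsection{There Is No Transitive Symmetry Group}
Fix $v\in\mathcal V$. Its product with each vector of another block is $4$. In its own block, exchanging two entries $\alpha,\alpha'$ of $b$ gives the product $14-|\alpha-\alpha'|^2$, which takes the values $9$, $6$, and $-3$. The two cyclic permutations give $-1\pm6\rmi$. So the $18$ complex lines $\bbC v$ are distinct, and no two are orthogonal.

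Let $v_9$ and $v_6$ be the unique vectors of $\mathcal V$ whose products with $v$ have moduli $9$ and $6$. Consider the Bargmann triple product~\cite{Bargmann}
\[
\beta(v)=(v,v_9)(v_9,v_6)(v_6,v).
\]
Write $(z_1,z_2,z_3)=(1,2\rmi,-1-2\rmi)$. In the first two blocks, $v_9$ exchanges the entries $z_1,z_2$ and $v_6$ exchanges $z_1,z_3$, so
\[
(v_9,v_6)=4+z_1\bar z_2+z_2\bar z_3+z_3\bar z_1=-1-6\rmi .
\]
Thus $\beta=54(-1-6\rmi)$ on twelve of the lines, and $\beta=54(-1+6\rmi)$ on the other six. If $\Pi_v$ denotes orthogonal projection on $\bbC v$, then $\Pi_v\Pi_{v_6}\Pi_{v_9}$ acts on $\bbC v$ as multiplication by $\beta(v)/14^3$.

An isometry $\tau$ that preserves $P$ fixes its mean, so it is real orthogonal. It permutes the circles, hence the lines, and it intertwines the corresponding projections. In particular, it preserves the moduli of the products. On each line, $\tau$ is either complex linear or conjugate linear. The projection from any of the lines to any other is a complex linear isomorphism, so $\tau$ is of the same type on all of them.

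Therefore $\tau$ either preserves every $\beta(v)$ or conjugates every $\beta(v)$. The second case would map twelve lines injectively into six, which is impossible. So no symmetry of $P$ maps a circle of the first block to a circle of the third, and $P$ is not homogeneous.

\section{Conclusion}\label{sec:conclusion}
An input that is optimal for one legitimate channel and infinitely many Gaussian eavesdroppers has constant energy about its mean and is uniform on an algebraic set. It has a low amplitude regime on the convex hull of its support, which never outlasts that of the ball. Such an input must be a group orbit in the plane, but need not be one for $n\ge14$. Optimality under all randomly oriented interference characterizes group orbits at low amplitude, and for finite constellations isotropic interference is enough.

Three questions are not settled here. We do not know whether a finitely supported balanced input in dimension $n\ge3$ must be homogeneous; our proof for finite constellations needs noise of random variance. We do not know the smallest dimension, between $3$ and $14$, in which a balanced input can fail to be homogeneous. Finally, we do not know whether the condition $R\le\sigma_1/2$ in Theorem~\ref{thm:structure} can be relaxed to $R\le\bar R_1(\sigma_1^2,\sigma_2^2)$, which would make the interval the convex set with the shortest regime.

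\end{document}
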